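# Adjacency Eigenvalues Classify Sparse Network Ensembles down to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** In networks of bounded average degree, high-degree vertices dominate the extreme adjacency eigenvalues, and the adjacency spectrum is therefore considered unfit for detecting hidden classes. We prove that the list of adjacency eigenvalues alone detects a planted bisection everywhere above the Kesten–Stigum threshold, at every constant degree. Below that threshold no method succeeds, even with access to the whole graph. The statistic we use counts large eigenvalues whose negatives are missing from the spectrum. It also estimates the strength of the class structure and clusters ensembles of sparse networks.

## 1.1 Introduction

Networks on different sets of actors have to be compared through quantities that do not depend on vertex names. Brandes, Lerner, Nagel, and Nick [7] proposed the vector of adjacency eigenvalues for this purpose. They proved that it separates dense planted partition models whose *structure matrices*, small matrices of class sizes and edge probabilities, have different spectra. Their argument sets a signal of order $n$ against a perturbation of order $\sqrt n$.

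Large social networks are usually sparse, and at bounded average degree $d$ this comparison is reversed. The signal stays bounded, while vertices of high degree create unbounded eigenvalues [13]. If all classes have the same expected degree, even the limiting eigenvalue distribution equals that of a graph without classes [3]. Hence it is not clear that the spectrum vector retains the information needed for classification.

For methods that see the whole graph, the basic case is settled. Take two classes of equal proportion, with edge probabilities $a/n$ within and $b/n$ between them. Mossel, Neeman, and Sly [15] showed that cycle counts distinguish this model from an Erdős–Rényi graph if $(a-b)^2>2(a+b)$, and that no consistent test exists if the inequality is reversed. This is the *Kesten–Stigum threshold*. Spectral methods attain it by changing the matrix, for instance to the non-backtracking matrix [14, 4] or the Bethe Hessian [8]. For the adjacency matrix itself, Banerjee and Ma [2] obtained optimal tests from linear eigenvalue statistics when the degree grows with $n$. Böttcher, Porter, and Fortunato [5] recently proposed the sum of absolute eigenvalues as an indicator of detectability. We know of no earlier proof that any function of the adjacency eigenvalues attains the threshold at a fixed degree. One cannot simply recover the graph from its spectrum, since the giant component of a sparse random graph typically has a cospectral mate [16].

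We construct such a function $Z$. It is computable in randomized polynomial time, and its definition involves no model parameter other than $d$. Let $G$ come from the two-class model, with $d=(a+b)/2>1$, and let $G'$ be an Erdős–Rényi graph of the same degree. For $h=\lfloor\frac1{100}\log_d n\rfloor$ we show that
$$\max\bigl\{\sqrt d,\ |Z(G)-Z(G')|^{1/h}\bigr\}\ \longrightarrow\ \max\bigl\{\sqrt d,\ |a-b|/2\bigr\}$$
in probability. The general result, Theorem 3, compares any two models in which all classes have expected degree $d$.

Several ingredients come from earlier work. That cycle counts carry the signal is the insight of [15]. Localization of eigenvectors at high-degree vertices was proved by Alt, Ducatez, and Knowles [1] for growing degree, using anticoncentration of resolvent entries. Hiesmayr and McKenzie [12] proved it for the outermost eigenvalues at constant degree, and noted that the two ends of the spectrum behave alike. We exclude double resonances in the manner of von Dreifus and Klein [9]. Our antichain argument goes back to Erdős [10] and was used for localization by Bourgain and Kenig [6]. The new idea is that the tiny *failure* of symmetry between the two ends of the spectrum measures the lengths of odd cycles, accurately enough to lose nothing in the threshold.

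Sect. 1.2 specifies the model and Sect. 1.3 the method. Sect. 1.4 collects facts about random graphs, Sect. 1.5 relates eigenvalues to odd cycles, and Sect. 1.6 derives the main theorem.

## 1.2 A Sparse Ensemble Model with Hidden Classes

A degree $d>1$ is fixed throughout.

**Definition 1.** *A* sparse planted partition model $\mathcal G=(q,P)$ of degree $d$ *consists of a positive probability vector $q\in\mathbb R^k$ and a symmetric nonnegative $k\times k$ matrix $P$ with $\sum_bP_{ab}q_b=d$ for every $a$. To draw an instance, split $n$ vertices uniformly at random into classes of prescribed sizes $n_a$, where $|n_a-q_an|\le n^{3/5}$. Then join vertices of classes $a$ and $b$ independently with probability $P_{ab}/n$.*

Our estimates are uniform in the sizes $n_a$. By conditioning, they also hold when classes are assigned independently according to $q$. The case $k=1$ is the Erdős–Rényi graph $G(n,d/n)$.

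A *sparse ensemble* consists of $N$ graphs on $n$ vertices, each drawn from one of finitely many fixed models of degree $d$. The task is that of [7]:

> Group the graphs of the ensemble by their generating model, using only their adjacency eigenvalues.

Following [7], the structure matrix $S=S(\mathcal G)$ has entries $S_{ab}=\sqrt{q_aq_b}\,P_{ab}$. Its eigenvalues lie in $[-d,d]$.

**Definition 2.** *The* net multiplicity *of $x>0$ in $\mathcal G$ is the multiplicity of $x$ as an eigenvalue of $S(\mathcal G)$ minus that of $-x$. The* contrast *$\theta(\mathcal G,\mathcal G')$ is the largest $x$ whose net multiplicities in the two models differ, or zero if there is none.*

For odd $\ell$, the difference $\operatorname{tr}S^\ell-\operatorname{tr}S'^\ell$ vanishes if the contrast $\theta$ is zero. Otherwise there is an integer $\nu\ne0$ with
$$\operatorname{tr}S^\ell-\operatorname{tr}S'^\ell=(\nu+o(1))\,\theta^\ell\qquad(\ell\to\infty,\ \ell\text{ odd}).\tag{1.1}$$

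The standard example has $k$ equal classes, with $P$ equal to $a$ on the diagonal and $b$ elsewhere. Its contrast with $G(n,d/n)$ is $|a-b|/k$, so that $\theta>\sqrt d$ is the Kesten–Stigum condition.

## 1.3 Classification Method

### 1.3.1 Intuition

A vertex of very high degree creates a large eigenvalue $\lambda$, and another one near $-\lambda$. In a bipartite graph the two would be exact mirror images. If the vertex lies on an odd cycle of length $\ell$, their sum is roughly $\lambda^{-\ell}$. Counting eigenvalues whose mirror image is off by more than about $\lambda^{-h}$ thus amounts to counting odd cycles of length up to $h$ that carry a high-degree vertex.

There are about $\operatorname{tr}S^\ell/2\ell$ cycles of length $\ell$, with fluctuations of about $d^{\ell/2}$. We choose the meaning of "high" so that a fraction $n^{-o(1)}$ of the cycles is seen. For $\ell$ of order $\log n$, this loss does not affect the comparison between $\theta^\ell$ and $d^{\ell/2}$.

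The price is that high-degree vertices are numerous, and those with nearly equal eigenvalues may interact. We therefore ignore a polynomial number of very short intervals in which such coincidences are likely.

### 1.3.2 Method

Put $L=\log\log n$ and $\Lambda=\sqrt{\log n}$. We use three lengths,
$$h=\lfloor\tfrac1{100}\log_dn\rfloor,\qquad m=\lceil L^{-0.2}\log n\rceil,\qquad r=\lceil L^{-0.3}\log n\rceil,$$
as well as a degree scale and two resolutions,
$$D=\lceil L^{-1.1}\log n\rceil,\qquad \tau=n^{-L^{0.2}},\qquad \eta=\Lambda^{-h}.$$
We always take $n$ sufficiently large and use the following relations without comment.

- We have $r=o(m)$, $m=o(h)$, $d^m=n^{o(1)}$, and $\eta=o(\tau)$.
- Since $\Lambda^r=n^{\Theta(L^{0.7})}$, fixed powers of $n$ and of $1/\tau$ are $\Lambda^{o(r)}$.
- For $j=O(h)$ we have $(2/\sqrt D)^j=\Lambda^{-j+o(r)}$.
- The quantity $D\log D=\Theta(L^{-0.1}\log n)$ is $o(\log n)$, but of larger order than $m$.

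Let $B_j(v)$ be the subgraph induced by the vertices within distance $j$ of $v$. A graph *hits* the integer $t\ge0$ if it has an eigenvalue $\mu$ with $\bigl||\mu|-t\tau\bigr|\le2\tau$. Let $p_t$ be the probability that $B_r(v)$ hits $t$, for a fixed vertex $v$ of $G(n,d/n)$. Each eigenvalue accounts for at most five values of $t$, so $\sum_tp_t\le5n$.

**Definition 3.** *A* mask *is a set $\mathcal M$ of at most $n^7$ integers that contains every $t$ with $p_t>n^{-4}$. Given a mask, let*
$$\mathcal F=(-\infty,\sqrt D+1]\cup\bigcup_{t\in\mathcal M}[t\tau,(t+1)\tau],\qquad w(x)=\min\{1,\operatorname{dist}(x,\mathcal F)/\tau\}.$$
*The* asymmetry *of a graph $G$ with adjacency eigenvalues $\lambda_1,\dots,\lambda_n$ is*
$$Z(G)=\sum_if_G(\lambda_i),\qquad\text{where}\quad f_G(x)=w(x)\min\Bigl\{1,\ \min_j|x+\lambda_j|/\eta\Bigr\}.$$

Masks exist, because at most $5n^5$ integers have $p_t>n^{-4}$. To find one, simulate $n^5$ independent balls of $G(n,d/n)$ and collect the integers they hit, rounding outward. This fails with probability at most $5n^5e^{-n}$. From now on an arbitrary mask is fixed for each $n$.

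It suffices to know the eigenvalues up to an error $\eta^2$, that is, to $O(\log n\log\log n)$ bits. The following procedure therefore runs in polynomial time.

> **Algorithm 1: Clustering by Spectral Asymmetry**
>
> **Input:** the degree $d$ and the spectra of $G_1,\dots,G_N$
> **Result:** a partition of the ensemble
>
> 1. Construct one mask.
> 2. Compute and sort $Z(G_1),\dots,Z(G_N)$.
> 3. Cut the sorted list at every gap larger than $d^{h/2+m}$.

## 1.4 Evidence from Random Graph Theory

Let $G$ be drawn from a model of degree $d$. Constants in this section may depend on the model. We first show that small neighborhoods depend on the model essentially only through their cycles.

**Lemma 1.** *Let $H$ be a graph with $e$ edges on at most $n^{1/10}$ of the $n$ vertices.*

*(a) If $H$ is a tree plus at most two edges, then $\mathbb P(H\subseteq G)=O((d/n)^e)$.*

*(b) Suppose that every component of $H$ has at most one cycle, and let $I\subseteq V(H)$. The probability that $H$ is an induced subgraph of $G$ and no vertex of $I$ has a neighbor outside $H$ equals*
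$$\bigl(1+O(n^{-1/4})\bigr)\,(d/n)^e\exp(-d|I|)\prod_{\text{cycles }C\subseteq H}d^{-|C|}\operatorname{tr}S^{|C|}.$$

*Proof.* An assignment $\sigma$ of classes to $V(H)$ has probability $(1+O(n^{-0.3}))\prod_xq_{\sigma(x)}$. Given $\sigma$, the edges of $H$ contribute $\prod_{xy}P_{\sigma(x)\sigma(y)}/n$. In (b), the non-edges inside $H$ contribute $1-O(n^{-0.8})$, and each vertex of $I$ contributes $\exp(-d)(1+O(n^{-0.4}))$.

Now sum over $\sigma$, removing leaves one at a time. Each leaf gives a factor $d$, and a remaining cycle $C$ gives $\operatorname{tr}S^{|C|}$. In (a), first bound the probability of each extra edge by $O(1/n)$. □

Call a vertex *heavy* if its degree exceeds $D/16$, and put $s=\lceil L^{0.2}\rceil$.

**Definition 4.** *A graph on $n$ vertices is* typical *if the following hold for all vertices $u,v$.*

- *(T1) $B_j(v)$ has at most $d^j\log^2n$ vertices for every $j\le5h$.*
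- *(T2) $B_{5h}(v)$ contains at most one cycle.*
- *(T3) $B_r(v)$ contains at most $s$ heavy vertices.*
- *(T4) If $B_r(u)$ and $B_r(v)$ hit the same $t\notin\mathcal M$, then $\operatorname{dist}(u,v)\le2r+1$.*

This property is invariant under isomorphism and is the same for all models of degree $d$.

**Lemma 2.** *$G$ is typical with probability $1-O(n^{-1/2})$.*

*Proof.* (T1) Explore from $v$ in breadth-first order, and put $b_j=d^j\log^{3/2}n\prod_{i<j}(1+d^{-i/3})$. Suppose level $j$ has at most $b_j$ vertices. Then the size of the next level is dominated by a sum of independent indicators with mean at most $(d+O(n^{-0.4}))b_j$. By Chernoff's bound it exceeds $b_{j+1}$ with probability $\exp(-\Omega(b_jd^{-2j/3}))\le n^{-3}$. The product in $b_j$ is bounded, so a union bound gives (T1).

(T2) A violation yields two edges outside a breadth-first tree. Together with the tree paths to their endpoints, they form a graph with $e\le20h+2$ edges and $e-1$ vertices. There are $h^{O(1)}$ shapes. By Lemma 1(a), the expected number of such subgraphs is at most $h^{O(1)}d^{20h}/n\le n^{-0.8+o(1)}$.

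(T3) Suppose (T2) holds and $B_r(v)$ contains $s$ heavy vertices. The breadth-first paths to them form a tree with at most $sr$ edges. Each of these heavy vertices has at least $b=\lceil D/20\rceil$ breadth-first children outside that tree. The expected number of such configurations is at most
$$O(n)\,\bigl((sr+1)(r+1)\,d^{\,r}\,d^{\,b}/b!\bigr)^s=n\exp(-\Omega(sD\log D))\le n^{-1}.$$

(T4) Assume (T1) and (T2). If $\operatorname{dist}(u,v)>2r+1$, the disjoint union of the two balls is an induced subgraph. Apply Lemma 1(b) to this union and to each ball, and note that $\operatorname{tr}S^\ell\le kd^\ell$. Any given pair of such balls then has probability at most a constant times the product of their probabilities in $G(n,d/n)$. The probability of a violation is therefore
$$O(n^2)\sum_{t\notin\mathcal M}p_t^2=O(n^2\cdot n^{-4}\cdot n)=O(n^{-1}).\qquad\square$$

For a cycle $C$ of $G$, let $U(C)$ be the subgraph induced by the vertices within distance $3h$ of $C$. Let $\mathsf U_\ell$ be an $\ell$-cycle whose vertices are the roots of independent Galton–Watson trees with Poisson($d$) offspring, cut at depth $3h$.

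**Lemma 3.** *Let $\Phi$ be an isomorphism-invariant function of graphs with $0\le\Phi\le n^{1/20}$. Suppose that $\Phi$ vanishes except on connected graphs with at most $n^{1/20}$ vertices and exactly one cycle, of length at most $2h$. Then $Y=\sum_C\Phi(U(C))$ satisfies*
$$\mathbb EY=\sum_{\ell\ge3}\frac{\operatorname{tr}S^\ell}{2\ell}\,\mathbb E\Phi(\mathsf U_\ell)+o(1),\qquad \operatorname{Var}Y\le\sum_{\ell\ge3}\frac{\operatorname{tr}S^\ell}{2\ell}\,\mathbb E\bigl[\Phi(\mathsf U_\ell)^2\bigr]+o(1).$$

*Proof.* Apply Lemma 1(b) to each possible value $H$ of $U(C)$, with $I$ the set of vertices at depth less than $3h$. Describe $H$ by a sequence of $\ell$ ordered rooted trees, with offspring numbers $c_x$ and $e$ vertices in total, together with one of $(1+O(n^{-0.9}))n^e$ labelings. Each $H$ has $2\ell\prod_xc_x!$ descriptions.

Since $\sum_xc_x=e-\ell$, a sequence of trees receives total weight
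$$\bigl(1+O(n^{-1/4})\bigr)\,\frac{\operatorname{tr}S^\ell}{2\ell}\prod_{x\in I}\frac{\exp(-d)\,d^{c_x}}{c_x!}.$$
The product is its Galton–Watson probability. The resulting sums for $\Phi$ and $\Phi^2$ are $O(n^{0.07})$ and $O(n^{0.12})$, so the errors are $o(1)$. This gives the mean, and the diagonal terms of $\mathbb EY^2$.

By Lemma 1(b), pairs of cycles at distance greater than $6h+1$ contribute at most $(1+O(n^{-1/4}))(\mathbb EY)^2=(\mathbb EY)^2+o(1)$. In any other contributing pair the cycles are disjoint, because each $U(C)$ has only one cycle. With a shortest connecting path they form a graph with $e\le10h+1$ edges and $e-1$ vertices. By Lemma 1(a), these pairs contribute $O(h^3d^{10h}/n)\cdot n^{1/10}=o(1)$. □

## 1.5 Evidence from Eigenvector Localization

Constants in this section depend only on $d$. We write $A_H$ for the adjacency matrix of $H$. A forest is *light* if its maximum degree is at most $D/16$.

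### 1.5.1 Decay of Eigenvectors

**Lemma 4.** *Let $z$ be real with $|z|\ge\sqrt D$, and write $R=(z-A_H)^{-1}$.*

*(a) If $H$ is a light forest, then $\|A_H\|\le\sqrt D/2$, $\|R\|\le2/|z|$, and $|R_{xy}|\le(2/|z|)^{\operatorname{dist}(x,y)+1}$. Moreover, $R_{xy}$ is the sum of $z^{-|\omega|-1}$ over all walks $\omega$ from $x$ to $y$.*

*(b) If $H$ has at most one cycle, at most $s$ heavy vertices, and no eigenvalue closer than $\tau/2$ to $z$, then*
$$|R_{xy}|\le2\,(2/\tau)^s\,(2/\sqrt D)^{\operatorname{dist}(x,y)+1-s}.$$

*Proof.* A graph with at most one cycle has an orientation with out-degrees at most one. Writing its adjacency matrix as $Q+Q^T$ accordingly shows that its norm is at most twice the square root of its maximum degree. This gives the norm bounds and the walk expansion in (a). In (b), interlacing then shows that at most $s$ eigenvalues are closer than $\sqrt D/2$ to $z$.

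We use the path formula [11, Ch. 4],
$$R_{xy}=\sum_\pi\frac{\det(z-A_{H-V(\pi)})}{\det(z-A_H)},$$
where $\pi$ runs over the paths from $x$ to $y$. By Jacobi's identity, each term is the principal minor of $R$ on $V(\pi)$. Its absolute value is at most the product of the $|V(\pi)|$ largest singular values of $R$. There is at most one path in (a), and there are at most two in (b). □

The next theorem says that an unmasked eigenvalue and its mirror image belong to the same place in the graph.

**Theorem 1.** *Let $G$ be typical. Let $\psi$ be a unit eigenvector whose eigenvalue $\lambda$ has $w(\lambda)>0$, and let $|\psi(v)|\ge n^{-5}$. Then every unit eigenvector $\varphi$ with eigenvalue within $\tau/2$ of $\lambda$ or of $-\lambda$ satisfies*
$$|\varphi(y)|\le\Lambda^{-\min\{\operatorname{dist}(v,y),\,5h\}+O(r)}\qquad\text{for all }y.$$

*Proof.* The integer $t=\lfloor\lambda/\tau\rfloor$ is not in $\mathcal M$. Call a vertex $y$ *resonant* if $B_r(y)$ hits $t$. If $y$ is not resonant, Lemma 4(b) applies to $B_r(y)$ at the eigenvalue of $\varphi$. The eigenvalue equation gives
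$$\varphi(y)=\sum_{uu'}R_{yu}\,\varphi(u'),$$
where $uu'$ runs over the edges leaving the ball. Hence $|\varphi(y)|\le\gamma\max_{u'\in B_{r+1}(y)}|\varphi(u')|$, with
$$\gamma=2n^2(2/\tau)^s(2/\sqrt D)^{r+1-s}=\Lambda^{-(r+1)}\,n^{O(L^{0.4})}<1.$$

In particular, a vertex $x$ that maximizes $|\psi|$ is resonant. By (T4), all resonant vertices are within distance $2r+1$ of $x$. Put $j=\min\{\operatorname{dist}(x,y),5h\}$. Starting at $y$, we can iterate the inequality $i=\max\{0,\lfloor j/(r+1)\rfloor-1\}$ times. Since $i=O(L^{0.3})$,
$$|\varphi(y)|\le\gamma^i\le\Lambda^{-j+2(r+1)}\,n^{O(L^{0.7})}=\Lambda^{-j+O(r)}.$$
Taking $\varphi=\psi$ and $y=v$ shows that $\operatorname{dist}(x,v)=O(r)$. We may therefore replace $x$ by $v$. □

### 1.5.2 Asymmetry Is Confined to Odd Cycles

Choose an orthonormal eigenbasis $(\psi_i)$ and distribute the asymmetry over the vertices by setting
$$Z_v(G)=f_G(A_G)_{vv}=\sum_if_G(\lambda_i)\,\psi_i(v)^2.$$
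Then $0\le Z_v\le1$ and $Z=\sum_vZ_v$.

Fix a vertex $v$. Call an edge *level* if its endpoints have the same distance from $v$, possibly infinite. Let $\Sigma$ be the diagonal matrix with entries $(-1)^{\operatorname{dist}(v,y)}$, taken to be $1$ outside the component of $v$. The matrix $A_G\Sigma+\Sigma A_G$ is supported on the level edges. For eigenvectors $\psi,\varphi$ with eigenvalues $\lambda,z$, this gives
$$(\lambda+z)\langle\varphi,\Sigma\psi\rangle=2\sum_{\{x,y\}\text{ level}}\Sigma_{xx}\bigl(\varphi(x)\psi(y)+\varphi(y)\psi(x)\bigr).\tag{1.2}$$

We say that $v$ is *attached* to an odd cycle $C$ if $|C|+2\operatorname{dist}(v,C)\le h+m$.

**Corollary 1.** *If $G$ is typical and $v$ is attached to no odd cycle, then $Z_v(G)\le n^{-3}$.*

*Proof.* A level edge at distance $j$ closes an odd cycle $C$ with $|C|+2\operatorname{dist}(v,C)\le2j+1$. All level edges therefore have distance at least $(h+m)/2$ from $v$.

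Consider a basis vector $\psi$ with $|\psi(v)|\ge n^{-5}$ and $w(\lambda)>0$. Choose a basis vector $\varphi$, with eigenvalue $z$, such that $|\langle\varphi,\Sigma\psi\rangle|\ge n^{-1/2}$. The decay of $\psi$ and (1.2) give
$$|\lambda+z|\le\Lambda^{-(h+m)/2+O(r)}\le\tau/2.$$
Theorem 1 now applies to $\varphi$ as well, and (1.2) improves the bound to $\Lambda^{-h-m+O(r)}\le n^{-9}\eta$. Thus $f_G(\lambda)\le n^{-9}$. All other basis vectors together contribute at most $n^{-9}$. □

**Corollary 2.** *If $G$ and $G'$ are typical and the rooted balls $B_{2h}(v)\subseteq G$ and $B_{2h}(v')\subseteq G'$ are isomorphic, then $|Z_v(G)-Z_{v'}(G')|\le n^{-3}$.*

*Proof.* Identify the vertex sets so that the rooted balls coincide. In terms of the two eigenbases,
$$Z_v(G)-Z_v(G')=\sum_{i,j}\bigl(f_G(\lambda_i)-f_{G'}(\lambda'_j)\bigr)\,\psi_i(v)\,\psi'_j(v)\,\langle\psi_i,\psi'_j\rangle.$$
We show that each term has absolute value at most $n^{-5}$. We may assume that each of the last three factors has absolute value at least $n^{-5}$ and, by symmetry, that $w(\lambda_i)>0$.

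The matrix $A_G-A_{G'}$ is supported on pairs of vertices at distance at least $2h$ from $v$. By Theorem 1, every unit eigenvector $\varphi$ of $G$ with eigenvalue within $\tau/2$ of $\pm\lambda_i$ satisfies
$$\|(A_G-A_{G'})\varphi\|\le\Lambda^{-2h+O(r)}.\tag{1.3}$$
Taking $\varphi=\psi_i$ gives $|\lambda_i-\lambda'_j|\le\zeta:=\Lambda^{-3h/2}$. The two values of $w$ thus differ by at most $\zeta/\tau$, which settles the case $w(\lambda'_j)=0$.

Otherwise let $\delta=\min\{\eta,\min_l|\lambda_i+\lambda_l|\}$, and define $\delta'$ likewise for $\lambda'_j$ in $G'$. If $\delta<\eta$, then (1.3) shows that $G'$ has an eigenvalue within $\zeta$ of the minimizing $\lambda_l$. Hence $\delta'\le\delta+2\zeta$, which also holds if $\delta=\eta$. Exchanging the graphs gives $|\delta-\delta'|\le2\zeta$. The first factor is therefore at most $\zeta/\tau+2\zeta/\eta\le n^{-5}$ in absolute value. □

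### 1.5.3 Odd Cycles Create Asymmetry

Let $\ell_0$ be the largest odd integer not exceeding $h-m$.

**Definition 5.** *A vertex $v$ on a cycle $C$ of length $\ell_0$ is a* beacon *if it has degree $4D$, no other vertex within distance $m$ of $C$ is heavy, and the largest eigenvalue $\xi$ of $B_r(v)$ satisfies $\operatorname{dist}(\xi,\mathcal F)\ge2\tau$.*

**Lemma 5.** *Every beacon $v$ of a typical graph has $Z_v\ge1/18$.*

*Proof.* We first find an eigenvalue belonging to $v$. By (T2), $B_r(v)$ is a tree. It is the union of a star and a light forest, so $2\sqrt D\le\xi\le\frac52\sqrt D$. Normalize its top eigenvector $u$ by $u(v)=1$ and extend it by zero.

Lemma 4(a), applied to $B_r(v)-v$, gives $|u(y)|\le(2/\sqrt D)^{\operatorname{dist}(v,y)}$. Therefore $\|(A_G-\xi)u\|\le\tau/n$. Since $1=\sum_i\langle u,\psi_i\rangle\psi_i(v)$, some basis vector $\psi$ has $|\langle u,\psi\rangle\psi(v)|\ge1/n$. Then $|\psi(v)|\ge n^{-2}$, and its eigenvalue satisfies $|\lambda-\xi|\le\tau$. In particular $w(\lambda)=1$ and $\lambda\le\Lambda$.

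Let $W$ be the light forest induced by the vertices other than $v$ within distance $m$ of $C$. Let $\varphi$ be a unit eigenvector with eigenvalue $z$ within $\tau/2$ of $\pm\lambda$. On $W$ it satisfies
$$(z-A_W)\,\varphi|_W=\varphi(v)\mathbf 1+b.\tag{1.4}$$
Here $\mathbf 1$ indicates the neighbors of $v$, and $b(y)$ is the sum of $\varphi$ over the neighbors of $y$ at distance $m+1$ from $C$. By Theorem 1, both $b$ and the part of $\varphi$ outside $W\cup\{v\}$ have norm $o(1)$. Lemma 4(a) gives $\|\varphi|_W\|\le4|\varphi(v)|+o(1)$, whence
$$\varphi(v)^2\ge1/18.\tag{1.5}$$
This applies to $\psi$, so it remains to prove $f_G(\lambda)=1$.

Suppose instead that there is an eigenvalue $z$ with $|\lambda+z|<\eta$, and let $\varphi$ be a unit eigenvector for it. Write $\ell_0=2j+1$, and let $x_1x_2$ be the edge of $C$ opposite $v$. Let $v_i$ be the neighbor of $v$ on $C$ on the side of $x_i$. With $R=(\lambda-A_W)^{-1}$, put
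$$\alpha_i=R_{x_iv_i},\qquad\beta_i=R_{x_iv_{3-i}}.$$
By Lemma 4(a), $\Lambda^{-j}\le\alpha_i\le\Lambda^{-j+o(r)}$. Splitting walks at their first visit to $x_{3-i}$ gives $0\le\beta_i\le2\alpha_{3-i}/\lambda$.

Solve (1.4) for $\psi$ and for $\varphi$. In the second case replace $z$ by $-\lambda$, at an error of at most $\eta$. This yields
$$\psi(x_i)=\psi(v)(\alpha_i+\beta_i)+O(\Lambda^{-j-m}),$$
$$(-1)^j\varphi(x_i)=\varphi(v)(\alpha_i-\beta_i)+O(\Lambda^{-j-m}).$$
To justify the error terms, note that every $y$ in the support of $b$ has $\operatorname{dist}(x_i,y)+\operatorname{dist}(y,v)\ge j+2m$. By Lemma 4(a) and Theorem 1, the vector $b$ thus contributes at most $\Lambda^{-j-2m+O(r)}$.

By (T2), $x_1x_2$ is the only level edge within distance $5h$ of $v$. The right-hand side of (1.2) is therefore
$$4\,\varphi(v)\psi(v)\,(\alpha_1\alpha_2-\beta_1\beta_2)+o(\Lambda^{-2j}).$$
By (1.5), its absolute value is $\Omega(\Lambda^{-2j})$. The left-hand side is less than $\eta\le\Lambda^{-2j-m}$ in absolute value, a contradiction. □

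We must still show that the mask does not exclude too many beacons. Let $T$ be a Poisson($d$) Galton–Watson tree with level sizes $\sigma_i$, and let $T_j$ be $T$ cut at depth $j$. The martingale $\sigma_i/d^i$ is bounded in $L^2$, so its limit is positive with positive probability. We can thus fix $\kappa>0$ such that, with probability at least $\kappa$,
$$\kappa d^i\le\sigma_i\le d^i/\kappa\qquad\text{for all }i.\tag{1.6}$$
Let $\mathcal T_j$ be the event that $T_j$ is light and that the bounds in (1.6) hold for $i\le j$. Write $g_j(z)$ for the diagonal entry of $(z-A_{T_j})^{-1}$ at the root.

**Lemma 6.** *Uniformly in $z\in[\sqrt D,\Lambda]$ and $c\in\mathbb R$,*
$$\mathbb P\bigl(\mathcal T_{r-1}\text{ holds and }|g_{r-1}(z)-c|\le51\tau\bigr)\le n^{-8}.$$

*Proof.* On $\mathcal T_{r-1}$, the resolvent identity and Lemma 4(a) give $0\le g_{j+1}-g_j\le\sigma_{j+1}(2/z)^{2j+3}$ for $j<r-1$. Summing, we get $0\le g_{r-1}-g_j\le(4d/z^2)^j$.

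Put
$$j_0=\lceil L^{-0.9}\log n\rceil,\qquad\Delta=\lceil j_0L^{-0.95}\rceil,\qquad p=\lfloor j_0/\Delta\rfloor,\qquad j_i=j_0+i\Delta.$$
Then $j_p\le2j_0<r-1$. For $1\le i\le p$ we have
$$(4d/z^2)^{j_i}+51\tau\le\epsilon_i:=\tfrac13z^{-2j_{i-1}-3},$$
because $\Delta\log z=\Omega(j_0L^{0.05})$ and $z^{4j_0+3}=n^{O(L^{0.1})}$. The event in the lemma therefore implies each of the events
$$\mathcal A_i=\mathcal T_{j_i}\cap\{|g_{j_i}-c|\le\epsilon_i\},\qquad1\le i\le p.$$

Condition on $T_{j_{i-1}}$. We may assume that $\mathcal T_{j_{i-1}}$ holds, so the last level has $\sigma\ge\kappa d^{j_0}$ vertices. For each of them, sample a tree of descendants conditioned on having at least one child. Then decide by an independent coin of bias $1-\exp(-d)$ whether to attach it.

Fix the sampled trees. Attaching one more of them creates a closed walk of length $2j_{i-1}+2$ at the root. Among light trees this increases $g_{j_i}$ by at least $3\epsilon_i$. The coin outcomes that produce $\mathcal A_i$ thus form an antichain. By the LYM inequality, its probability is at most the largest point mass of the corresponding binomial distribution, which is $O(\sigma^{-1/2})$.

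Since $\mathcal A_i$ is determined by $T_{j_i}$, these conditional bounds multiply to $\bigl(O(d^{-j_0/2})\bigr)^p=n^{-\Omega(L^{0.05})}$. □

**Lemma 7.** *With probability at least $n^{-o(1)}$, the graph $\mathsf U_{\ell_0}$ has a beacon and at most $n^{1/20}$ vertices.*

*Proof.* Fix a vertex $v$ of the cycle. It has $4D-2$ children with probability $\exp(-O(D\log D))=n^{-o(1)}$. Condition on this event.

The expected number of vertices is $O(hd^{3h})=o(n^{1/20})$. The expected number of other heavy vertices within distance $m$ of the cycle is $O(hd^m)\exp(-\Omega(D\log D))=o(1)$. Let $T$ be the tree below the first child of $v$. With probability at least $\kappa-o(1)$, the size bound holds, there is no such heavy vertex, and $T$ satisfies $\mathcal T_{r-1}$.

On this event $2\sqrt D\le\xi\le\frac52\sqrt D$. Moreover, $\xi$ is a zero of $z-\sum_{y\sim v}g^{(y)}(z)$, where $g^{(y)}$ is the diagonal resolvent entry of $B_r(v)-v$ at $y$. For $z\ge\sqrt D$, this function has derivative between $1$ and $1+4D\cdot4/D=17$.

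If $v$ is not a beacon, then $|\xi-t\tau|\le3\tau$ for some $t\in\mathcal M$. In that case $g_{r-1}(t\tau)$ lies within $51\tau$ of a number determined by the other branches at $v$, which are independent of $T$. By Lemma 6, this has probability at most $n^7\cdot n^{-8}$. □

## 1.6 Separation of the Models

The preceding results show that the asymmetry is close to a combination of odd traces of the structure matrix, with nonnegative coefficients common to all models.

**Theorem 2.** *There are numbers $c_\ell$, indexed by the odd integers $3\le\ell\le h+m$ and depending only on $n$, $d$, and the mask, such that*
$$0\le c_\ell\le d^{(h+m-\ell)/2}\log^2n,\qquad c_{\ell_0}\ge n^{-o(1)},$$
*and such that for every model of degree $d$ and all sufficiently large $n$,*
$$\mathbb P\Bigl(\Bigl|Z(G)-\sum_\ell c_\ell\operatorname{tr}S^\ell\Bigr|>\tfrac12d^{h/2+m}\Bigr)\le d^{-m/2}.$$

*Proof.* Define $\Phi$ on isomorphism classes of graphs as follows. Suppose $U$ is isomorphic to $U(C)$ for an odd cycle $C$ of length at most $h+m$ in some typical graph $G^*$. Fix one such pair $(G^*,C)$, and let $\Phi(U)$ be the sum of $Z_v(G^*)$ over the vertices attached to $C$. In all other cases let $\Phi(U)=0$.

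By (T1), if the cycle has length $\ell$ then
$$\Phi(U)\le\ell\,d^{(h+m-\ell)/2}\log^2n.\tag{1.7}$$
Since $U(C)$ lies in a ball of radius $4h$, conditions (T1) and (T2) show that $\Phi$ meets the assumptions of Lemma 3. Put $c_\ell=\mathbb E\Phi(\mathsf U_\ell)/2\ell$. The upper bound on $c_\ell$ follows from (1.7).

Let $G$ be typical. By (T2), each vertex is attached to at most one odd cycle $C$, and its ball of radius $2h$ then lies in $U(C)$. Corollaries 1 and 2 give
$$Z(G)=Y+O(n^{-2}),\qquad Y=\sum_C\Phi(U(C)).$$
By Lemma 3 and (1.7),
$$\mathbb EY=\sum_\ell c_\ell\operatorname{tr}S^\ell+o(1),\qquad\operatorname{Var}Y=O(d^{h+m}\log^6n).$$
Chebyshev's inequality and Lemma 2 yield the probability bound.

To bound $c_{\ell_0}$ from below, let $G$ be drawn from $G(n,d/n)$. Let $Y_0$ count the cycles $C$ of length $\ell_0$ for which $U(C)$ has only one cycle, at most $n^{1/20}$ vertices, and a beacon. By Lemmas 3 and 7, its mean $\mu$ is at least $d^{\ell_0}n^{-o(1)}$, and its variance is at most $\mu+o(1)$.

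With probability at least $1/2$, therefore, $G$ is typical and $Y_0\ge\mu/2$. On this event every counted cycle has $\Phi(U(C))\ge1/20$, by Lemma 5 and Corollary 2. Applying Lemma 3 to $\Phi$ restricted to cycle length $\ell_0$ gives $c_{\ell_0}d^{\ell_0}+o(1)\ge\mu/80$. □

We can now prove the main result.

**Theorem 3.** *Let $d>1$.*

*(a) If $G$ and $G'$ are drawn from models of degree $d$ with contrast $\theta$, then, in probability,*
$$\max\bigl\{\sqrt d,\ |Z(G)-Z(G')|^{1/h}\bigr\}\longrightarrow\max\{\sqrt d,\ \theta\}.$$

*(b) If $\theta>\sqrt d$, the total variation distance between the distributions of the two adjacency spectra tends to one.*

*(c) Suppose that the models of a sparse ensemble have pairwise contrast greater than $\sqrt d$, and that $N\le d^{m/3}$, which allows any fixed power of $\log n$. Then, with probability tending to one, Algorithm 1 returns exactly the partition by generating model.*

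*Proof.* Put $\Gamma=\sum_\ell c_\ell(\operatorname{tr}S^\ell-\operatorname{tr}S'^\ell)$. By (1.1) and the upper bound on $c_\ell$,
$$|\Gamma|\le\max\{\sqrt d,\theta\}^h\,n^{o(1)}.$$

Now let $\theta>\sqrt d$. By (1.1), all terms of $\Gamma$ beyond a fixed index have the same sign or vanish. The term with index $\ell_0$ has absolute value at least $\theta^hn^{-o(1)}$. The finitely many initial terms total at most $d^{h/2}n^{o(1)}$. Hence $|\Gamma|=\theta^hn^{o(1)}$, which exceeds $d^{h/2+m}$ by a positive power of $n$.

Since $h=\Theta(\log n)$, assertion (a) follows from Theorem 2. That theorem also confines $Z$ to one interval of length $d^{h/2+m}$ per model. For contrast above $\sqrt d$, the gaps between these intervals exceed their length, which proves (b). All $N$ graphs fall into their intervals with probability at least $1-Nd^{-m/2}=1-o(1)$, which proves (c). □

The constant $\sqrt d$ cannot be lowered.

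**Corollary 3.** *Let $a,b>0$. Assign each vertex independently and uniformly to one of two classes, with edge probabilities $a/n$ within and $b/n$ between classes.*

- *If $(a-b)^2>2(a+b)$, the adjacency eigenvalues alone distinguish this model from $G(n,(a+b)/2n)$ with error probability tending to zero, and they yield a consistent estimate of $|a-b|$.*
- *If $(a-b)^2<2(a+b)$, no test has error probability tending to zero, even if it sees the whole graph.*

*Proof.* Here $d=(a+b)/2$ and $\theta=|a-b|/2<d$, so $\theta^2>d$ forces $d>1$. The first assertion follows from Theorem 3, with a simulated Erdős–Rényi graph as $G'$. In the second case the two distributions on graphs are mutually contiguous, by the theorem of Mossel, Neeman, and Sly [15]. □

## 1.7 Conclusion

The representation of a network by its adjacency spectrum, justified in [7] for dense models, remains informative at bounded degree. For two symmetric classes it has the same detection threshold as the graph itself (Sect. 1.6). The information is carried by the eigenvalues of high-degree vertices (Sect. 1.5), which are usually regarded as the obstacle.

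The result is asymptotic. Our scales separate only for extremely large $n$, and we make no claim about performance on networks of practical size. We have not treated the critical case $\theta=\sqrt d$ or classes of unequal expected degree. Finally, eigenvalues $x$ and $-x$ of a structure matrix cancel in odd traces, so the asymmetry cannot distinguish two bipartite models. Whether another function of the adjacency spectrum reaches the threshold for those models remains open.
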